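# Optimal Noise Distributions for the Transmission of Band-Limited Waveforms via Suprathreshold Stochastic Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In suprathreshold stochastic resonance (SSR), independent noise lets $N$ identical threshold devices with summed outputs transmit about $\frac12\ln N$ nats per signal sample. That law, and the smooth noise distribution that optimizes it, assume independent samples. Here the stimulus is a stationary band-limited waveform, read $M$ times per Nyquist interval with fresh noise at each reading. We prove that the capacity, optimized over stimulus and noise, is $\ln M+\frac12\ln N+O(1)$ nats per Nyquist interval, uniformly in $M$ and $N$. For a Gaussian stimulus whose spectral density is bounded above and away from zero on the band, this rate is reached for large $M$ by noise concentrated on a fixed number of narrow peaks. At fixed $N$, every unimodal noise loses a fixed fraction of $\ln M$. For the same stimuli and Gaussian, logistic or similar noise, the rate at the best noise intensity is $\max(r,\frac12)\ln M+\frac12\ln N+O(1)$, where $r$ is the mean number of threshold crossings per Nyquist interval. The resonance has a transition at $r=\frac12$. For large $M$, the best noise amplitude is comparable to the signal if $r<\frac12$, and at most of order $1/M$ if $r>\frac12$.

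## I. INTRODUCTION

Identical threshold devices with a common input all give the same output, so a noiseless array is no more informative than one device. Stocks showed that independent noise removes this redundancy [1]. The effect, suprathreshold stochastic resonance (SSR), serves as a model for parallel sensory neurons and for analog-to-digital conversion.

McDonnell, Stocks and Abbott [2] studied its limits for a large array. They obtained the capacity $\frac12\ln(\pi N/2e)$, and showed that for a given signal it is reached by a noise distribution related to the signal distribution through a cosine. Their signal is a sequence of independent samples.

A sensory stimulus, however, is a waveform, and the noise may fluctuate much faster than it does. The array then carries information both in the fraction of devices that are active and in the times at which the stimulus crosses the threshold. Noise creates the first kind of information and blurs the second. An analysis of single samples sees only the first, so it cannot say how much noise, or what kind, is best for a waveform.

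This paper answers these questions, up to bounded additive terms in the information rate. For the Gaussian stimuli and regular noise shapes defined below, the results are as follows. Here $M$ is the number of readings per Nyquist interval, and $r\le r_0<1$ are the rates at which the stimulus crosses the threshold and its own mean.

| Noise | Information per Nyquist interval, up to $O(1)$ |
|---|---|
| None | $r\ln M$ |
| Fixed regular shape, best intensity | $\max(r,\frac12)\ln M+\frac12\ln N$ |
| Any unimodal distribution | at most $\frac{1+r_0}{2}\ln M+\frac12\ln(N\ln(3MN))$ |
| Best distribution | $\ln M+\frac12\ln N$ |

The last line cannot be improved by any other band-limited stimulus.

### A. Information Theoretic Definitions

Logarithms are natural. We write $H$ for entropy, $h$ for differential entropy and $I$ for mutual information. The relative entropy between Bernoulli laws satisfies

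$$\mathrm{kl}(a\|b)\le \frac{(a-b)^2}{b(1-b)}.\tag{1}$$

If $Y$ and $Z$ are independent given $X$, and $\tilde P$ is a distribution determined by $Z$, then

$$I(X;Y|Z)\le \mathrm E\,D(P_{Y|X}\|\tilde P).\tag{2}$$

### B. SSR Model for Waveforms

Time is measured in Nyquist intervals. A *band-limited stimulus* is a strictly stationary real process $X(t)$ with finite variance and spectrum in $[-\pi,\pi]$. At the times $t_i=i/M$, where $M$ is a positive integer, the array outputs

$$y_i=\sum_{l=1}^N \mathbf 1\{X(t_i)+\eta_{il}>\theta\}.$$

The $\eta_{il}$ are *iid* and independent of $X$. Given $X$, the $y_i$ are independent binomial variables with success probabilities $p(X(t_i))$, where $p(x)=\Pr(\eta>\theta-x)$.

Let $Y_m$ collect the outputs in $[m,m+1)$, and let $Y^T=(Y_0,\dots,Y_{T-1})$. The *information rate* is

$$\mathcal I=\lim_{T\to\infty}\frac1T I(X;Y^T).$$

The limit exists, since it is the output entropy rate minus $H(Y_0|X)$. The model of [2] is the case $M=1$ with independent samples.

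### C. Describing the Stimulus by Its Crossing Rate, $r$

By a *Gaussian stimulus* we always mean a stationary Gaussian process of mean zero and variance one, with covariance $\frac1{2\pi}\int_{-\pi}^{\pi}S(\omega)e^{i\omega t}d\omega$, where $S$ is bounded above and away from zero on $[-\pi,\pi]$. By Rice's formula [3], it crosses the level $\theta$ at the mean rate

$$r=r_0e^{-\theta^2/2},\qquad r_0=\frac1\pi\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\omega^2S(\omega)\,d\omega\Big)^{1/2}\in(0,1).$$

Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $S$, $\theta$ and the fixed noise shape of Sec. III. They never depend on $M$, $N$, $T$ or the noise intensity.

### D. Literature Review and Outline of This Paper

The large $N$ results for independent samples [2,4] rest on the relation between mutual information and Fisher information [5]. At finite $N$ that model is the binomial channel, whose optimal input is discrete [6], and discrete optimal tuning curves also arise for Poisson neurons [7]. In those problems the number of levels grows with the precision of the channel. The peaks found here come instead from timing, and their number is independent of $N$ and $M$.

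For one noiseless device, Gilbert [8] and Shamai [9] showed that oversampling increases the information rate. Shamai obtained $\ln(M+1)$ using specially constructed signals. Noisy one-bit channels are studied in [10–12], and [11] observes that noise can make oversampling useful. Kumar and Prabhakaran [13] showed that, with sufficiently strong noise, one-bit samples give mean square error $O(1/M)$. We know of no earlier determination of the information rate for a Gaussian waveform across noise intensities, or of its maximum over noise distributions.

Section II gives the capacity and a noise distribution that reaches it. Section III treats noise of a fixed shape. The proofs are in the Appendix. They use the inverse logarithmic Sobolev inequality [14], two results from learning theory [15,16] and Gaussian concentration [17]. The idea of bounding information through Vapnik–Chervonenkis dimension goes back to [18], and the comparison of sampling density with bandwidth follows the tradition of [19].

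## II. A GENERAL EXPRESSION FOR THE CAPACITY FOR WAVEFORMS

### A. A Bound for Every Stimulus and Every Noise

**Theorem 1.** *For every band-limited stimulus, every noise distribution and all $M,N\ge1$,*

$$\mathcal I\le \ln M+\tfrac12\ln N+8.$$

The noise need not have a density, and it may depend on $M$ and $N$.

### B. Optimizing the Noise Distribution

For an integer $J$, put $v_j=-1+(2j-1)/J$ for $j=1,\dots,J$. We call the noise a *comb with $J$ teeth* if $\theta-\eta$ is uniformly distributed on

$$\bigcup_{j=1}^J\,[v_j-3/M,\;v_j+3/M].$$

**Theorem 2.** *For every Gaussian stimulus there are $J$ and $C$, depending only on $S$, such that for all $M\ge6J$ and $N\ge1$ the comb with $J$ teeth gives*

$$\mathcal I\ge\ln M+\tfrac12\ln N-C.$$

For $M<6J$ the same bound holds with unit Gaussian noise centered at $\theta$, by Theorem 4 below. Hence, for every Gaussian stimulus,

$$\sup_{\text{noise}}\mathcal I=\ln M+\tfrac12\ln N+O(1).\tag{3}$$

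The comb makes identical devices act as $J$ sharp thresholds, which together are crossed more than once per Nyquist interval. One peak is not enough. Call a distribution *unimodal* if its CDF is convex to the left of some point and concave to the right of it.

**Theorem 3.** *For every Gaussian stimulus there is a $C$, depending only on $S$, such that for all $M,N\ge1$ and every unimodal noise distribution,*

$$\mathcal I\le\frac{1+r_0}{2}\ln M+\frac12\ln\big(N\ln(3MN)\big)+C.$$

### C. Consequences

The principle of [2] that capacity can be reached by choosing the noise alone survives for Gaussian stimuli, up to a bounded term. The form of the optimal noise changes. Since $r_0<1$, at fixed $N$ and large $M$ no unimodal noise comes within a bounded distance of capacity.

Equation (3) also shows that the rate does not depend only on the number $MN$ of comparisons. Increasing the time resolution by a large factor gains twice as much as increasing the array size by that factor.

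## III. INFORMATION RATE FOR NOISE OF A FIXED SHAPE

We now fix the shape of the noise and vary its intensity $\sigma$, so that $p(x)=F((x-\theta)/\sigma)$. We call the CDF $F$ *regular* if it is positive and $C^2$, if $F(-u)=1-F(u)$, and if $\kappa=-(\ln F)''$ satisfies

$$ce^{-Cu^2}\le\kappa(u)\le C\quad(u\in\mathbb R),\qquad \kappa(u)+F(-u)\le Ce^{-cu}\quad(u\ge0).\tag{4}$$

The Gaussian CDF $\Phi$ and the logistic CDF are regular. Define

$$K=\lfloor1/r\rfloor,\qquad \Lambda_k=\max(1,MN\sigma^{2k-1}),$$

$$\Psi(\sigma)=\frac r2\sum_{k=0}^{K-1}\ln\Lambda_k+\frac{1-Kr}{2}\ln\Lambda_K.\tag{5}$$

**Theorem 4.** *Let the stimulus be Gaussian and the noise shape regular. For all $M,N\ge1$:*

*(a) If $1/M\le\sigma\le1$ and $1/r$ is not an integer, then $\mathcal I=\Psi(\sigma)+O(1)$. If $1/r$ is an integer, then on the same range, for each $\epsilon>0$,*

$$\Psi(\sigma)-\epsilon\ln(\Lambda_{K-1}/\Lambda_K)-C_\epsilon\le\mathcal I\le\Psi(\sigma)+C.$$

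*(b) If $0\le\sigma\le1/M$, then $\mathcal I\le\Psi(1/M)+C$. If $\sigma\ge1$, then $\mathcal I\le\frac12\ln(1+MN/\sigma^2)+C$.*

*(c) Without noise, $\mathcal I=r\ln M+O(1)$.*

Equation (5) has a simple interpretation. Near a crossing, about $\sigma M$ readings are unsaturated, and each has Fisher information of order $N/\sigma^2$. They measure the $k$th Taylor coefficient of the waveform with inverse variance $MN\sigma^{2k-1}$. Each order $k$ supplies $r$ measurements per Nyquist interval, until the one available degree of freedom is used up.

### A. The Optimal Noise Intensity

**Corollary.** *Under the assumptions of Theorem 4,*

$$\sup_\sigma\mathcal I=\max(r,\tfrac12)\ln M+\tfrac12\ln N+O(1).\tag{6}$$

*For each $B>0$ there is a $C_B$ such that, if $M\ge C_B$ and $\sigma$ comes within $B$ of this supremum, then*

$$C_B^{-1}\le\sigma\le C_B\ \text{ when } r<\tfrac12,\qquad \sigma\le C_B/M\ \text{ when } r>\tfrac12.$$

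*Proof.* The function $\Psi$ is convex in $\ln\sigma$. Also $\Psi(1)=\frac12\ln(MN)$ and $\Psi(1/M)\le r\ln M+\frac12\ln N$. Hence

$$\Psi(\sigma)\le\tfrac12\ln(MN)+(r-\tfrac12)\ln(1/\sigma),\qquad 1/M\le\sigma\le1.$$

Equality holds when $r>\frac12$, because then $K=1$. Together with (b), this bounds $\mathcal I$ for every $\sigma$. The matching lower bound is (a), used at $\sigma=1$ if $r\le\frac12$ and at $\sigma=1/M$ otherwise. Comparing the two bounds confines $\sigma$ as stated. ∎

The optimum is thus a rate code when $r<\frac12$ and a timing code when $r>\frac12$. By (c), the gain over the noiseless array is

$$\tfrac12\ln N+\max(\tfrac12-r,0)\ln M+O(1).$$

### B. Examples

#### 1. Flat spectrum

Here $r=e^{-\theta^2/2}/\sqrt3$. With the threshold at the mean, $r\simeq0.577$. The best intensity is therefore at most of order $1/M$, in contrast to the value $\sigma\simeq0.66$ found for independent Gaussian samples [2]. An optimum of order one returns when $|\theta|>\sqrt{\ln(4/3)}\simeq0.536$.

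#### 2. Lorentzian spectrum

If $S(\omega)\propto1/(\omega^2+b^2\pi^2)$ on the band and $\theta=0$, then $r^2=b/\arctan(1/b)-b^2$. The choice $b=1$ gives $r\simeq0.52$ and a timing code. The choice $b=\frac12$ gives $r\simeq0.45$ and a rate code. The two stimuli have the same amplitude distribution.

#### 3. Cosine noise

For a Gaussian signal and $\theta=0$, the optimal noise of [2] has CDF $F=\sin^2(\pi\Phi/2)$. Here $\ln F$ is a strictly increasing concave function of $\ln\Phi$, so $\kappa>0$. Also $\kappa(u)\to2$ as $u\to-\infty$, and $\kappa(u)\sim\frac\pi2e^{-u^2}$ as $u\to\infty$. This shape is therefore regular. However it is rescaled, it falls short of Eq. (3) by at least $\min(1-r,\frac12)\ln M-C$.

### C. A Note on Scope

The additive constants are not determined, and neither is the least sufficient number of teeth. We do not locate the best intensity at $r=\frac12$, or claim that Theorem 3 is attained. The noise is independent between readings throughout, and Theorems 2–4 do not cover spectra with gaps.

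## APPENDIX: DERIVATIONS

### 1. Proof of Theorem 1

#### a. Finitely many parameters

Let $x\in\mathbb R^n$ be an affine function of $d\le80n$ random parameters. Let $y_i=\#\{l\le N:U_{il}<p(x_i)\}$, with independent $U_{il}$ uniform on $[0,1]$. We show that

$$I(x;y)\le d\,[\ln(n\sqrt N/d)+8].\tag{A1}$$

Put $\tau_i=\frac2\pi\arcsin\sqrt{p(x_i)}$. A *query* is a pair $(i,u)$, and its *answer* is $\mathbf 1\{\tau_i>u\}$.

No $d+1$ queries admit all patterns of answers. Indeed, their coordinates satisfy a nontrivial relation $\sum_l c_lx_{i_l}=\text{const}$. If $x$ answers 1 exactly where $c_l>0$, and $x'$ exactly where $c_l<0$, then monotonicity of $p$ gives $\sum_l c_l(x_{i_l}-x'_{i_l})>0$, which is impossible. The Vapnik–Chervonenkis dimension is thus at most $d$, and two known results apply.

- Any $q\ge d$ queries admit at most $(eq/d)^d$ patterns of answers [15].
- There is a rule that, given $q$ *iid* queries and their answers, predicts the answer to a fresh query with error probability at most $2d/(q+1)$, for every $x$ [16].

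Let $G=\lceil\sqrt N\rceil$. Let $Z$ consist of $q=80nG$ independent uniform queries from $\{1,\dots,n\}\times[0,1]$, their answers, and the answers to all queries $(i,k/G)$ with $0<k<G$. The last answers place each $\tau_i$ in a cell of length $1/G$.

Define $\hat\tau_i$ by integrating the predicted answer to $(i,u)$ over $u$, and projecting the result onto the closure of that cell. Then

$$\sum_i\mathrm E|\tau_i-\hat\tau_i|\le\frac{2dn}{q}=\frac d{40G}.\tag{A2}$$

Let $\mathcal B$ be the set of $i$ in the first or last cell. For these $i$, either $p(x_i)$ or $1-p(x_i)$ is at most $\pi^2/(4N)$. So $y_{\mathcal B}$ is determined by $Z$, $U$ and the comparisons $U_{il}<p(x_i)$ for which $\min(U_{il},1-U_{il})\le\pi^2/(4N)$. These comparisons are queries, and their expected number is at most $5n$.

The random queries and $U$ are independent of $x$. Conditioning on them, counting patterns and using Jensen's inequality gives

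$$I(x;Z,y_{\mathcal B})\le d\ln\frac{e(81G+5)n}{d}\le d\ln\frac{167e\,n\sqrt N}{d}.$$

For $i\notin\mathcal B$, put $\alpha=\pi\tau_i/2$ and $\hat\alpha=\pi\hat\tau_i/2$. Then $\sin2\hat\alpha\ge2/G\ge|\alpha-\hat\alpha|$, so $\sin(\alpha+\hat\alpha)\le2\sin2\hat\alpha$. By Eq. (1),

$$\mathrm{kl}(\sin^2\alpha\|\sin^2\hat\alpha)\le\frac{4\sin^2(\alpha+\hat\alpha)\sin^2(\alpha-\hat\alpha)}{\sin^22\hat\alpha}\le\frac{4\pi^2}{G}|\tau_i-\hat\tau_i|.$$

Equations (2) and (A2) now give $I(x;y|Z,y_{\mathcal B})\le\pi^2Nd/(10G^2)\le d$. Since $\ln167+2<8$, Eq. (A1) follows.

#### b. Band-limited stimuli

Fix $M$, $N$, the noise and a small $\epsilon>0$. The sampling theorem gives a Schwartz function $\phi$ such that, in mean square,

$$X(t)=\sum_kX\Big(\frac k{1+\epsilon}\Big)\,\phi\Big(t-\frac k{1+\epsilon}\Big).$$

Let $X_T$ retain the terms with $-\epsilon T\le k\le(1+2\epsilon)T$. Its root mean square error is at most some $\zeta_T\to0$, uniformly on $[0,T]$.

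Put $x_i=X_T(t_i)-\sqrt{\zeta_T}$. With probability at least $1-\zeta_T$, we have $X(t_i)-2\sqrt{\zeta_T}\le x_i\le X(t_i)$. Since $p$ is monotone and left continuous, and $X$ is stationary, $\mathrm E|p(x_i)-p(X(t_i))|\to0$ uniformly in $i$.

With common $U_{il}$, replacing $X(t_i)$ by $x_i$ therefore changes each output with probability $o(1)$. By Fano's inequality, $H(Y^T)$ and $H(Y^T|X)$ change by $o(T)$. Apply Eq. (A1) with $n=MT$ and $d=(1+3\epsilon)T+O(1)$. Letting $T\to\infty$ and then $\epsilon\to0$ proves the theorem. ∎

### 2. A Gaussian Stimulus on One Nyquist Interval

From now on $X$ is a Gaussian stimulus, and $V=X-\theta$. With $a_n=X(n-\frac12)$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, the stimulus is the entire function $\sum_na_n\operatorname{sinc}(t-n+\frac12)$.

For a deterministic $f_b=\sum_nb_n\operatorname{sinc}(\cdot-n+\frac12)$ we have $\|f_b^{(k)}\|_2\le\pi^k\|b\|_2$. Sobolev's inequality then gives

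$$\sum_m\|f_b\|^2_{C^k[m,m+1]}\le C_k\|b\|_2^2.\tag{A3}$$

Let $g$ be the number of zeros of $V$ in $[0,1]$, so that $\mathrm Eg=r$. Let $\rho(t)$ be the distance from $t$ to the nearest of them, with $\rho=1$ if $g=0$. Put

$$s=\min\Big\{|V(0)|,\ |V(1)|,\ \min_{[0,1]}(|V|+|V'|)\Big\}.$$

Let $R$ be the least positive integer such that $s\ge e^{-R}$ and $|X|\le e^R$ on the complex disc $|w|\le4$.

**Lemma 1.** *With constants independent of $\theta$, we have $\Pr(R>x)\le Ce^{-x/2}$ and $g\le CR$. The zeros in $[0,1]$ and the two endpoints are pairwise more than $e^{-6R}$ apart, and $|V(t)|\ge e^{-6R}\rho(t)$ on $[0,1]$.*

*Proof.* We have $\mathrm E|X(w)|^2\le e^{2\pi|\operatorname{Im}w|}$. The mean value inequality gives $\mathrm E\sup_{|w|\le4}|X|^2\le C$. By Cauchy's estimates, this supremum bounds $|V'|$ and $|V''|$ on $[0,1]$.

Suppose that the supremum is at most $\epsilon^{-1/2}$ and that $\min(|V|+|V'|)<\epsilon$. Then $|V|+|V'|<2\epsilon$ at one of $C\epsilon^{-3/2}$ fixed points. Each such event has probability at most $C\epsilon^2$. Hence $\Pr(s<\epsilon)\le C\epsilon^{1/2}$, and the tail bound follows.

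If $g\ge1$ then $|\theta|\le e^R$, and Jensen's formula gives $g\ln4\le\ln(2e^{2R})$.

Finally, suppose that $|V(t)|\le e^{-3R}/20$. Then $|V'|\ge e^{-R}/4$ at all points of $[0,1]$ within $e^{-2R}/4$ of $t$. Moving in the direction of decreasing $|V|$, we meet a zero within distance $4e^R|V(t)|$. We cannot meet an endpoint first, since $|V|\ge e^{-R}$ there. This proves the bound on $|V|$, and shows that zeros are at least $e^{-2R}/4$ apart. They are at least $e^{-2R}$ from the endpoints because $|V'|\le e^R$. ∎

We write $g_m$ and $R_m$ for the same quantities on $[m,m+1]$.

### 3. Upper Bounds for Gaussian Stimuli

#### a. A short description of the stimulus

In this subsection, let $K\ge1$ and $\Lambda_0\ge\dots\ge\Lambda_K\ge1$ be arbitrary, and define $\Psi$ from them by Eq. (5). Let $Z_n=a_n+\Lambda_K^{-1/2}\xi_n$, with independent standard Gaussian $\xi_n$. Since the channel is memoryless,

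$$I(X;Y^T)\le\frac T2\ln(1+\Lambda_K)+\sum_{m<T}\big[H(Y_m|Z_1,\dots,Z_T)-H(Y_m|X)\big].$$

Stationarity and martingale convergence then give, with $Z$ the whole sequence,

$$\mathcal I\le\tfrac12\ln(1+\Lambda_K)+I(X;Y_0|Z).\tag{A4}$$

The residual $\mathcal E=X-\mathrm E[X|Z]$ is band-limited, with spectral density $S/(1+\Lambda_KS)\le1/\Lambda_K$. Let $R'\ge R$ be the least integer such that $|\mathcal E|\le e^{R'}\Lambda_K^{-1/2}$ on $|w|\le4$ and

$$\rho(t_i)\ge e^{-R'}/M\qquad(0\le i<M).\tag{A5}$$

Then $R'$ has an exponential tail. For $\mathcal E$ this follows as in Lemma 1. For Eq. (A5), the expected number of zeros within $e^{-x}/M$ of a sample time is at most $2re^{-x}$.

**Lemma 2.** *For each $A>0$ there are a discrete function $Q$ of $(X,Z)$ and a function $\tilde V$ determined by $(Q,Z)$ such that*

$$H(Q|Z)\le\frac r2\sum_{k<K}\ln\frac{\Lambda_k}{\Lambda_K}+C,\qquad |\tilde V(t)-V(t)|\le e^{-AR'}\sum_{k=0}^K\Lambda_k^{-1/2}\rho(t)^k\quad\text{on }[0,1].$$

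*The constant depends only on $S$, $K$ and $A$.*

*Proof.* Put $\epsilon=e^{-A'R'}$, with $A'$ large. The description $Q$ contains $(R',g)$, which has bounded entropy, and three further items.

(i) The Taylor coefficients of $\Lambda_K^{1/2}\mathcal E$ at zero are at most $e^{R'}4^{-n}$ in modulus. Record the first $O(R')$ of them to accuracy $e^{-O(R')}$. There are $e^{O(R'^2)}$ possibilities. Together with $Z$, they determine a function $V_1$ with $\|V-V_1\|_{C^K[0,1]}\le\epsilon\Lambda_K^{-1/2}$.

(ii) Divide $[0,1]$ into cells of length $\epsilon\Lambda_0^{-1/2}$. Every zero lies in the known set $\{|V_1|\le\epsilon\Lambda_K^{-1/2}\}$. On this set $\rho\le2e^{6R'}\epsilon\Lambda_K^{-1/2}$, so it meets at most $Cge^{6R'}(\Lambda_0/\Lambda_K)^{1/2}$ cells. Record which of these cells contains each zero $z_j$, and let $\tilde z_j$ be its left endpoint.

(iii) For each $j$ and $1\le k<K$, record $(V-V_1)^{(k)}(\tilde z_j)$ to accuracy $\epsilon\Lambda_k^{-1/2}$. Each has at most $C(\Lambda_k/\Lambda_K)^{1/2}$ possible values.

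Given $(Z,R',g)$, the logarithm of the number of possibilities is at most $CR'^2+\frac g2\sum_{k<K}\ln(\Lambda_k/\Lambda_K)$. Taking expectations proves the entropy bound.

If $g=0$, take $\tilde V=V_1$. Otherwise add to $V_1(t)$ the approximate Taylor polynomial of $V-V_1$, of degree $K-1$, at the $\tilde z_j$ nearest to $t$. Use (iii) for its derivatives and $-V_1(\tilde z_j)$ for its constant term. The error in that term is $|V(\tilde z_j)|\le e^{R'}\epsilon\Lambda_0^{-1/2}$. Taylor's theorem gives

$$|\tilde V(t)-V(t)|\le e^{R'}\epsilon\sum_{k\le K}\Lambda_k^{-1/2}|t-\tilde z_j|^k.$$

Since $|t-\tilde z_j|\le\rho(t)+\epsilon\Lambda_0^{-1/2}$, the claim follows for large $A'$. ∎

By Eqs. (2) and (A4), any probabilities $\tilde p_i$ determined by $(Q,Z)$ give

$$\mathcal I\le\Psi+C+N\,\mathrm E\sum_{0\le i<M}\mathrm{kl}\big(p(X(t_i))\,\|\,\tilde p_i\big).\tag{A6}$$

Below we abbreviate $V_i=V(t_i)$, $\rho_i=\rho(t_i)$ and $e_i=|\tilde V(t_i)-V_i|$.

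#### b. Upper bounds in Theorem 4

As a function of $v$, the quantity $\mathrm{kl}(F(u)\|F(v))$ and its derivative vanish at $v=u$. Its second derivative is $F(u)\kappa(v)+F(-u)\kappa(-v)$. By Eq. (4), it is always at most $C(u-v)^2$, and

$$\mathrm{kl}(F(u)\|F(v))\le\frac{C(u-v)^2}{(1+|u|)^{2K+2}}\quad\text{if }|u-v|\le\frac{1+|u|}2.\tag{A7}$$

For $\sigma\ge1$, use Eq. (A4) with $\Lambda_K$ replaced by $1+MN/\sigma^2$. Equation (2), with $X$ estimated by $\mathrm E[X|Z]$, gives $I(X;Y_0|Z)\le C$. This is the second part of (b).

For $0<\sigma\le1$, put $\bar\sigma=\max(\sigma,1/M)$. Use the $K$ and $\Lambda_k$ of Sec. III at intensity $\bar\sigma$, and take $\tilde p_i=F(\tilde V(t_i)/\sigma)$. Lemma 1 and Eq. (A5) give

$$\sigma+|V_i|\ge\tfrac12e^{-7R'}(\bar\sigma+\rho_i),$$

while Lemma 2 gives

$$e_i\le(K+1)e^{-AR'}\min\Big\{\bar\sigma+\rho_i,\ \sqrt{\frac{\bar\sigma}{MN}}\,\Big(1+\frac{\rho_i}{\bar\sigma}\Big)^K\Big\}.$$

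For large $A$ we have $e_i\le(\sigma+|V_i|)/2$, so Eq. (A7) applies and gives

$$N\,\mathrm{kl}\le\frac{CNe_i^2\sigma^{2K}}{(\sigma+|V_i|)^{2K+2}}\le\frac{C}{M\bar\sigma}\Big(1+\frac{\rho_i}{\bar\sigma}\Big)^{-2}.$$

Since $M\bar\sigma\ge1$, the sum over $i$ is at most $C(g+1)$. Thus Eq. (A6) yields $\mathcal I\le\Psi(\bar\sigma)+C$.

For $\sigma=0$ the same description determines every sign, so the divergence is zero. The noiseless rate does not depend on $N$, and taking $N=1$ gives $\mathcal I\le r\ln M+C$.

#### c. Proof of Theorem 3

Absorb the mode of the noise into $\theta$, and note that $r\le r_0$. Put $N'=N\ln(3MN)$. Use Lemma 2 with $K=1$, $\Lambda_0=M^2N'$ and $\Lambda_1=MN'$. Then $\Psi=\frac{1+r}2\ln M+\frac12\ln N'$, so it remains to bound the last term of Eq. (A6).

For $x>0$ define

$$\delta(x)=\frac{\min(x,1/M)+\min(x,1)/\sqrt M}{8\sqrt{N'}}.$$

This function is nondecreasing, concave and $\frac14$-Lipschitz, and $\delta(x)\le x/4$. For large $A$, Lemmas 1 and 2 and Eq. (A5) give $e_i\le\delta(x)/4$, where $x=|V_i|$. The description therefore determines the sign of $V_i$, and the number

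$$\tilde x=|\tilde V(t_i)|-\tfrac12\delta(|\tilde V(t_i)|)\in[x-\delta(x),\,x].$$

For that sign, let $q(x)$ be the probability that noise changes the output of a device. Unimodality makes $q$ convex and nonincreasing on $(0,\infty)$. Hence

$$0\le q(\tilde x)-q(x)\le\frac{2\delta(x)}x\,(1-q(\tilde x)).$$

Put $\beta=1/(2MN)$ and $\psi=\ln\max(q,\beta/e)$. If $q(\tilde x)<\beta$, Eq. (1) bounds the divergence by $2\beta$. Otherwise $1-q(x)/q(\tilde x)\le\psi(\tilde x)-\psi(x)$. In both cases,

$$\mathrm{kl}(q(x)\|q(\tilde x))\le2\beta+\frac{2\delta(x)}x\big[\psi(x-\delta(x))-\psi(x)\big].$$

The function $\psi$ is monotone, with total variation at most $2\ln(3MN)$. For $a=\frac12,\frac14,\dots$, the integral of the last term over $[a,2a]$ is therefore at most $C\ln(3MN)\,\delta(a)^2/a$. The same bound with $a=1$ holds on $[1,\infty)$.

The density of $V_i$ is at most one. The last term of Eq. (A6) is thus at most

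$$C+CMN'\sum_a\frac{\delta(a)^2}a\le C+C\sum_a\Big[\min\Big(Ma,\frac1{Ma}\Big)+a\Big]\le C.\qquad∎$$

### 4. Selecting One Measurement per Degree of Freedom

The lower bounds require sample points from which the $a_n$ can be recovered with bounded loss of entropy per unit time. We first show that enough candidate points exist.

**Lemma 3.** *(i) Let $\psi\ge0$ be lower semicontinuous on $C^1[0,1]$, put $\psi_m=\psi(X(m+\cdot))$, and let $\alpha<\mathrm E\psi_0$. Then $\Pr(\sum_{m<L}\psi_m<\alpha L)$ decays faster than every power of $L$.*

*(ii) If $\alpha>r$, the same holds for $\Pr(\sum_{m<L}g_m>\alpha L)$.*

*Proof.* The sequence $(a_n)$ is a bounded linear image of white noise. If $\psi$ is $\lambda$-Lipschitz, Eq. (A3) shows that $\sum_{m<L}\psi_m$ is $C\lambda\sqrt L$-Lipschitz in that noise. By Gaussian concentration [17], it deviates from its mean by $\delta L$ with probability at most $2\exp(-c\delta^2L/\lambda^2)$. Part (i) follows, because $\psi$ is an increasing limit of bounded Lipschitz functions.

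For (ii), put $\epsilon=L^{-1/8}$ and $B=L^{1/32}$. The functional $s$ is Lipschitz, and $g$ is locally constant where $s>0$. Hence

$$\psi=\min(g,B)\min(s/\epsilon,1)+B\min\big((2-s/\epsilon)_+,1\big)$$

is $CB/\epsilon$-Lipschitz and at least $\min(g,B)$. By Lemma 1, $\mathrm E\psi_0\le r+CB\epsilon^{1/2}=r+o(1)$, and $\Pr(\max_{m<L}g_m>B)\le CLe^{-cB}$. The concentration bound completes the proof. ∎

In either case, consider the largest violation of the bound $\alpha L$ by a sum over the $L$ unit intervals preceding a given integer, taken over all $L$. It has a finite second moment. Indeed, the violation at a given $L$ has fourth moment $O(L^4)$, so the Cauchy–Schwarz inequality bounds that second moment by $\sum_LCL^2\Pr(\text{violation at }L)^{1/2}$. This supplies the variables $W_n$ in the next lemma.

**Lemma 4.** *Let $\mu^-\le\mu^+$ be locally finite, integer-valued random point measures on $(0,\infty)$, with atoms of mass at most $k_0$. Suppose there are $\delta>0$ and $W_n\ge0$, with $\mathrm EW_n^2\le C$, such that for $0\le u<t$ and $n=\lceil t\rceil$,*

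$$\mu^-(u,t]\le(1-\delta)(t-u)+W_n,\qquad\mu^+(u,t]\ge(1+\delta)(t-u)-W_n.$$

*Then the restrictions of $\mu^\pm$ to $(0,T]$ determine an integer $T'\le T$ and a measure $\mu$, equal at each point to $\mu^-$ or $\mu^+$, such that*

$$\mu(0,T']=T',\qquad\mathrm E(T-T')\le C\sqrt T,\qquad\mathrm E\int_0^T(\mu(0,t]-t)^2dt\le CT.$$

*Proof.* Let $D(t)=\mu(0,t]-t$. Proceeding from left to right, choose the larger mass at $t$ if $D(t-)<0$, and the smaller mass otherwise.

If $D(t)<0$, let $u=\sup\{v\le t:D(v)\ge0\}$. All jumps are upward, so $D(u)=0$. Only larger masses were chosen in $(u,t]$, so $|D(t)|+\delta(t-u)\le W_n$.

If $D(t)>0$, let $u=\sup\{v\le t:D(v)\le0\}$. Then $D(u)\le k_0$, and only smaller masses were chosen in $(u,t]$. So $D(t)+\delta(t-u)\le W_n+k_0$.

These inequalities give the integral bound. Let $T'$ be the last zero of $D$ in $[0,T]$. It is an integer because $\mu$ is integer valued. The two inequalities also give $\delta(T-T')\le k_0+2\max_{n\le T}W_n$, and this has mean at most $C\sqrt T$. ∎

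**Lemma 5.** *Let $u_1,\dots,u_n$ be distinct points of $[0,n]$. Put $D(t)=\#\{j:u_j\le t\}-t$ and $\ell(x)=\frac12\ln(1+x^{-2})$. The matrix $\mathbf B=[\operatorname{sinc}(u_j-k+\frac12)]_{j,k\le n}$ satisfies*

$$\ln|\det\mathbf B|\ge-2\int_0^nD(t)^2dt-\sum_{i<j}\ell(u_i-u_j)-Cn.$$

*Proof.* Put $w_k=k-\frac12$. By continuity we may assume $u_j\ne w_k$. Cauchy's determinant formula gives

$$|\det\mathbf B|=\prod_j\frac{|\cos\pi u_j|}{\pi}\cdot\frac{\prod_{i<j}|u_i-u_j|\prod_{k<l}|w_k-w_l|}{\prod_{j,k}|u_j-w_k|}.$$

As is usual for logarithmic energies, we split the kernel. Write $\ln|x|=\chi(x)-\ell(x)$, where $\chi(x)=\frac12\ln(1+x^2)$.

Let $\nu=\sum_j\delta_{u_j}-\sum_k\delta_{w_k}$. Its distribution function $D_\nu$ vanishes outside $[0,n]$, and $|D_\nu|\le|D|+\frac12$. Since $\|\chi''\|_1=2$, the terms involving $\chi$ sum to

$$\frac12\iint\chi(x-y)\,d\nu(x)\,d\nu(y)=-\frac12\iint\chi''(x-y)D_\nu(x)D_\nu(y)\,dx\,dy\ge-\int D_\nu^2.$$

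Next, $\sum_{k<l}\ell(w_k-w_l)\le Cn$. Finally, the terms $\ell(u_j-w_k)$ enter with a positive sign. For each $j$ retain only the nearest $w_k$, for which $\ln(|\cos\pi u_j|/\pi)+\ell(u_j-w_k)\ge\ln(2/\pi)$. ∎

In both lower bounds we write $a=(a_1,\dots,a_T)$, and $a^*$ for all the other coefficients. The bounds on $S$ place the conditional covariance of $a$ given $a^*$ between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$. Thus $h(a|a^*)\ge-CT$, and

$$I(X;Y^T)\ge I(a;Y^T|a^*)\ge-h(a|a^*,Y^T)-CT.\tag{A8}$$

### 5. Proof of Theorem 2

Call $[m,m+1]$ *rising* if $X(m)<-1$, $X(m+1)>1$, and $1<X'<3$ throughout. This defines a nonempty open subset of $C^1[0,1]$.

The functions $f_b$ are dense in $C^1[0,1]$, because a functional annihilating them has an entire Fourier transform that vanishes on $[-\pi,\pi]$. They also lie in the support of the law of $X$. So an interval is rising with some probability $\pi_0>0$. Fix $J>1/\pi_0$, and let $M\ge6J$.

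In a rising interval, let $u_{mj}$ be the first sample time at which $X\ge v_j$. Then $X(u_{mj})\in[v_j,v_j+3/M)$, where $p$ is linear with slope $M/(6J)$. The points $u_{mj}$ are pairwise at least $1/(3J)$ apart. Let $\Gamma_m$ record whether the interval is rising and, if so, these $J$ points.

We claim that $H(\Gamma_m|Y_m)\le C$. Let $i^*$ be the index of $u_{mj}$, and consider the partial sums of $y_i/N-p(v_j)$ within the interval. Given $X$, the terms are independent. Their means are negative for $i<i^*$ and nonnegative for $i\ge i^*$. Except at $i^*-1$ and $i^*$, the means have modulus at least $1/(6J)$. By Hoeffding's inequality, the minimum of the partial sums occurs at distance $k$ from $i^*$ with probability at most $Ce^{-ck}$. The offset therefore has bounded entropy, which proves the claim.

Apply Lemma 4 with $\mu^-=0$ and $\mu^+=\sum\delta_{u_{mj}}$. Its hypothesis follows from Lemma 3(i) and $J\pi_0>1$. We obtain $T'$ points $u_1,\dots,u_{T'}$, determined by $\Gamma=(\Gamma_m)_{m<T}$. By Lemma 5, their matrix satisfies $\mathrm E\ln|\det\mathbf B|\ge-CT$.

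At a selected point $t_i=u_{mj}$, the quantity

$$v_j+\frac{6J}M\Big(\frac{y_i}N-p(v_j)\Big)$$

estimates $X(t_i)$ with mean square error at most $9J^2/(M^2N)$, conditionally on $X$.

Given $(a^*,\Gamma)$, the affine map

$$a\mapsto\big(X(u_1),\dots,X(u_{T'}),a_{T'+1},\dots,a_T\big)$$

has Jacobian $|\det\mathbf B|$. We bound the entropy of its image by the cross entropy with a product of Gaussians. The first $T'$ are centered at the estimates and have variance $1/(M^2N)$, and the others are standard. This gives

$$h(a|a^*,Y^T,\Gamma)\le-\mathrm E[T']\ln(M\sqrt N)+CT.$$

Removing $\Gamma$ from the conditioning adds at most $H(\Gamma|Y^T)\le CT$. Since $\mathrm ET'/T\to1$, Eq. (A8) proves the theorem. ∎

### 6. Lower Bounds in Theorem 4

#### a. Reduction to a determinant

We use the following case of the inequality of Artstein-Avidan, Klartag, Schütt and Werner [14, Theorem 1]. If $e^{-U}$ is a probability density on $\mathbb R^T$, and $U$ is $C^2$ with Hessian bounded between positive multiples of the identity, then

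$$h(e^{-U})\le\frac T2\ln(2\pi e)-\frac12\mathrm E\ln\det\nabla^2U.$$

By Eq. (4), the law of $a$ given $(a^*,Y^T)$ is of this kind. Its Hessian is at least $c(\mathrm{Id}+\mathbf H)$, where $\mathbf H$ is the quadratic form

$$\mathbf H(b)=\frac N{\sigma^2}\sum_{0\le t_i<T}e^{-CV(t_i)^2/\sigma^2}f_b(t_i)^2,\qquad b\in\mathbb R^T.$$

Split the sample times into $P$ subgrids according to $i\bmod P$, so that $\mathbf H=\sum_l\mathbf H_l$. Equation (A8) and concavity of $\ln\det$ give

$$I(X;Y^T)\ge\frac1{2P}\sum_l\mathrm E\ln\det(\mathrm{Id}+P\mathbf H_l)-CT.\tag{A9}$$

Let $\sigma_0>0$ be a small constant, chosen below. If $\sigma_0\le\sigma\le1$, take $P=M$. Each subgrid then has unit spacing, and Lemma 5 gives $\mathrm E\ln\det(M\mathbf H_l)\ge T\ln(MN)-CT$. This proves the bound in this range, since $\Psi\le\frac12\ln(MN/\sigma_0)$.

#### b. Small noise

Now let $1/M\le\sigma<\sigma_0$, and take $P=\lceil\sigma M\rceil$. Each subgrid has spacing between $\sigma$ and $2\sigma$.

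Call a unit interval *good* if $s>0$ on it and its zeros and endpoints are pairwise more than $8(K+1)\sigma$ apart. Let $z_1<z_2<\cdots$ be the positive zeros in good intervals. Their number in a unit interval is lower semicontinuous and nonincreasing in $\sigma$. By Lemma 1, its mean $r_\sigma$ satisfies

$$r-C\sigma^c\le r_\sigma\le r.\tag{A10}$$

Fix a subgrid. Let $u_{j0}<\dots<u_{jK}$ be its first $K+1$ points at or after $z_j$. They lie in the same unit interval $[m,m+1]$ as $z_j$. Points belonging to different zeros $z_i,z_j$ are at least $|z_i-z_j|/2$ apart.

Let $\Delta_{jk}(b)$ be the divided difference of $f_b$ at $u_{j0},\dots,u_{jk}$. For $k\le K$,

$$|\Delta_{jk}(b)|\le\|f_b\|_{C^K[m,m+1]},\qquad\sigma^k|\Delta_{jk}(b)|\le C\max_{k'}|f_b(u_{jk'})|.$$

Moreover $|V(u_{jk})|\le C\sigma B_m$, where $B_m=\max_{[m,m+1]}|X'|$, and $PN/\sigma^2\ge MN/\sigma$. Use the first bound on $\Delta_{jk}$, with Eq. (A3), for the term $\mathrm{Id}$, and the second for $P\mathbf H_l$. This gives

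$$\|b\|^2+P\mathbf H_l(b)\ge\sum_{z_j<T}c_j\sum_{k=0}^K\Lambda_k\Delta_{jk}(b)^2,\qquad c_j=\frac{c\,e^{-CB_m^2}}{g_m}.\tag{A11}$$

Suppose first that $1/r$ is not an integer, so that $Kr<1<(K+1)r$. Choose $\sigma_0$ so that $(K+1)r_{\sigma_0}>1$. Let $\mu^-$ and $\mu^+$ put masses $K$ and $K+1$ at each $z_j$.

Lemma 3(ii), applied to all zeros, and Lemma 3(i), applied to the zeros that are good at $\sigma_0$, verify the hypothesis of Lemma 4 uniformly in $\sigma$. We obtain $T'$ and masses $m_j$ with $\sum_{z_j\le T'}m_j=T'$.

The determinant of $\mathrm{Id}+P\mathbf H_l$ is at least that of its leading $T'\times T'$ block. In Eq. (A11), keep only the $T'$ forms $\Delta_{jk}$ with $z_j\le T'$ and $k<m_j$. If $\mathbf L$ is their matrix on that block, then

$$\ln\det(\mathrm{Id}+P\mathbf H_l)\ge\sum_{z_j\le T'}\sum_{k<m_j}\ln(c_j\Lambda_k)+2\ln|\det\mathbf L|.\tag{A12}$$

The terms $\ln c_j$ contribute at least $-CT$ in expectation, since $g_m$ and $B_m$ have all moments.

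Let $\mathbf B$ be the matrix of Lemma 5 for the selected points $u_{jk}$. Passing from values to divided differences is triangular, so

$$|\det\mathbf L|=|\det\mathbf B|\Big/\prod_j\prod_{k<k'<m_j}(u_{jk'}-u_{jk}).$$

Up to $CT$, this denominator cancels the terms $\ell$ in Lemma 5 that come from pairs belonging to one zero.

The other pairs are controlled by Lemma 1. Intervals $m,m'$ with $|m-m'|\le1$ contribute at most $Cg_mg_{m'}R_m$. More distant intervals contribute at most $Cg_mg_{m'}/|m-m'|^2$. The expected total is at most $CT$.

The counting function of the selected points differs from $\mu(0,t]$ by at most $K+1$. Lemmas 4 and 5 therefore give $\mathrm E\ln|\det\mathbf L|\ge-CT$.

With $n'=\#\{j:z_j\le T'\}$, the remaining part of Eq. (A12) is

$$T'\ln\Lambda_K+n'\sum_{k<K}\ln(\Lambda_k/\Lambda_K).\tag{A13}$$

We have $\mathrm ET'/T\to1$. Also $\mathrm En'/T\to r_\sigma$, since the number of $z_j$ in $(T',T]$ is at most $\mu^-(T',T]\le T-T'+W_T$. Finally $\Lambda_k/\Lambda_K\le\sigma^{-2K}$, so by Eq. (A10) replacing $r_\sigma$ with $r$ costs at most $C\sigma^c\ln(1/\sigma)\le C$. Equation (A9) now gives $\mathcal I\ge\Psi(\sigma)-C$.

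If $1/r=K$ is an integer, then $K\ge2$. Fix an integer $q>1/\epsilon$. Let $\mu^-$ and $\mu^+$ have masses $K-1$ and $K+1$ at every $q$th zero $z_j$, and mass $K$ at the others. Choose $\sigma_0$ so that $(K+1/q)r_{\sigma_0}>1$. The same proof applies, with constants depending on $q$. The only change is that Eq. (A13) loses at most $(T/q)\ln(\Lambda_{K-1}/\Lambda_K)$. This completes (a).

#### c. The noiseless array

Take $N=1$ and $\sigma=1/M$. Then $\Lambda_0=M^2$ and $\Lambda_k=1$ for $k\ge1$, so (a) gives $\mathcal I\ge r\ln M-C$ for every $r$.

Let $Y^\circ$ be the noiseless output and $\mathcal I^\circ$ its information rate. Adding $Y^\circ$ to the side information in Eqs. (A4) and (A6) gives

$$\mathcal I\le\mathcal I^\circ+H(Q|Z,Y_0^\circ)+C.$$

Only item (ii) in Lemma 2 can cost more than $O(R'^2)$ nats. If $M\le e^{6R'}$, it too costs $O(R'^2)$. Otherwise Lemma 1 shows that the zeros lie in distinct gaps between the sample times in $[0,1)$. The changes in $Y_0^\circ$ then locate each zero to within $1/M$, which leaves $e^{O(R')}$ possible cells for each.

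Hence $H(Q|Z,Y_0^\circ)\le C$, and $\mathcal I^\circ\ge r\ln M-C$. This proves (c) and completes Theorem 4. ∎
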